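# Batched Adaptive Submodular Cover: A Sharp Trade-off Between Rounds and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cost coverage of an adaptive submodular function when observations arrive in batches, as in batch-mode active learning. For $n$ elements and a normalized target $Q$, the best known policy for general priors obtains a logarithmic approximation in $O(\log n\cdot\log(nQ))$ rounds, while the known lower bounds are at most logarithmic. We close this gap. For every approximation factor $\alpha$ that is superpolylogarithmic and subpolynomial,
$$(2+o(1))\,\frac{\ln n\cdot\ln Q}{\ln^2\alpha}$$
rounds are necessary and sufficient. For the factor $O(\log Q)$ of the sequential greedy policy, the answer is $\Theta(\log n\log Q/(\log\log Q)^2)$ whenever $\log n$ and $\log Q$ are polynomially related. The lower bound holds regardless of computational power. The upper bounds build on the maximal gain ratio of Weitzman and Sabato, which we replace by a *cumulative gain ratio* that lets a policy leave behind different high-gain elements at different times.

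**Keywords:** adaptive submodularity, batch-mode active learning, minimum cost coverage, rounds of adaptivity

## 1 Introduction

Deciding which observations to pay for is a basic task in machine learning, arising in active learning, diagnosis and experiment design. In this task, each element of a ground set has an unknown state, and selecting an element reveals that state. A utility function measures what the observations have achieved.

Observations are often slow, even when many can be made at once. A laboratory may run a hundred assays in the time it takes to run one, and an active learner may send many examples to its annotators together. Selection then proceeds in *rounds*, and each batch is fixed before any of its states is seen. Larger batches save time, but their members may turn out to be redundant.

We consider the Bayesian *minimum cost coverage* problem. The states are drawn from a known prior, and a target utility $Q$ must be reached with few selections in expectation. If the utility is adaptive submodular (Golovin and Krause, 2011), the greedy policy is within a factor $O(\log Q)$ of optimal (Cui and Nagarajan, 2023). However, it spends a round on every selection.

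Esfandiari, Karbasi and Mirrokni (2021) asked how many rounds are needed to compete with the best sequential policy. For coverage, they obtained a logarithmic factor in $O(\log n\cdot\log(nQ))$ rounds, where $n$ is the number of elements. When the states are independent, a single logarithm suffices and is nearly necessary (Agarwal et al., 2019; Ghuge et al., 2021). To our knowledge, it has remained open whether general priors require the product of two logarithms, and what can be achieved in fewer rounds.

In this work, we answer both questions. We start from an idea of Weitzman and Sabato (2024): a policy need not be approximately greedy, as long as the gains it leaves behind at each threshold are small compared with the gains it collects. Their *maximal gain ratio* takes the worst such comparison over all thresholds and elements. We instead sum over the thresholds for each element separately, and only then take the worst element. A policy may therefore leave a threshold unfinished, provided that no element is left behind too often. Our contributions are:

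- The cumulative gain ratio, a parameter that bounds the approximation factor of a batch policy;
- A policy with factor $\alpha$ that uses about $2\ln n\ln Q/\ln^2\alpha$ rounds;
- A policy with factor $O(\log Q)$ that uses asymptotically fewer rounds than the previous logarithmic approximation;
- A lower bound that matches the first policy including its leading constant, and the second up to a constant factor.

Table 1 compares these results with earlier ones.

| | General prior | Cost–rounds trade-off | Rounds for a logarithmic factor | Lower bound for coverage |
|---|---|---|---|---|
| AAK19, GGN21 | ✗ | ✓ | $O(\log n)$ | $\Omega(\log n/\log\log n)$ |
| EKM21 | ✓ | ✗ | $O(\log^2 n)$ | ✗ |
| **This work** | ✓ | ✓ | $O\big((\log n/\log\log n)^2\big)$ | $\Omega\big((\log n/\log\log n)^2\big)$ |

*Table 1: Comparison for $Q=n^{\Theta(1)}$. AAK19, GGN21: the results of Agarwal et al. (2019) and Ghuge et al. (2021) for independent states. EKM21: Esfandiari et al. (2021).*

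**Paper structure.** Section 2 discusses related work, and Section 3 gives definitions and background. Section 4 states the results. The cumulative gain ratio is introduced in Section 5. Section 6 describes the two policies, which are analyzed in Appendix A. Section 7 gives the lower bound, with two lemmas proved in Appendix B and a variant in Appendix C. Section 8 concludes.

## 2 Related Work

Chen and Krause (2013) studied adaptive submodular coverage with batches of a fixed size, and compared their policy with the best policy that uses the same batch size. Esfandiari et al. (2021) allowed varying batch sizes and compared with the sequential optimum. They also proved an $\Omega(\log n)$ lower bound on rounds, for maximization under a cardinality constraint.

For submodular functions of independent states, Agarwal et al. (2019) showed that the best factor with $r$ rounds is $Q^{1/r}$, up to logarithmic factors and factors polynomial in $r$. Ghuge et al. (2021) improved the upper bound. They also treated priors given by a list of scenarios, with bounds that depend on the length of the list. Our bounds do not depend on the support size of the prior.

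A separate literature counts rounds of queries to the value oracle of an unknown deterministic function (Balkanski and Singer, 2018), including for submodular cover (Fahrbach et al., 2019). Queries there are not charged to the solution. Here the function and the prior are known, every observation is charged, and a deterministic instance takes one round.

We use two established techniques. Drawing a batch at random from the high-gain elements appears in Fahrbach et al. (2019), Balkanski et al. (2019) and Esfandiari et al. (2021). Increasing the weights of elements that a random sample fails to handle follows Clarkson (1995).

## 3 Preliminaries

### 3.1 Definitions and notation

Let $V$ be a set of $n$ elements and $Y$ a finite set of states. A *realization* $\phi:V\to Y$ is drawn from a known prior $p$. A *partial realization* $\psi$ is the restriction of a positive-probability realization to a set $\mathrm{dom}(\psi)\subseteq V$. We write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Conditioning on $\psi$ means conditioning on $\psi\subseteq\phi$.

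A utility function $f$ maps partial realizations to $[0,Q]$. Its *residual* is $R(\psi):=Q-f(\psi)$. The *gain* of an element is
$$\Delta(v\mid\psi):=\mathbb E\big[R(\psi)-R(\psi\cup\{(v,\phi(v))\})\mid\psi\big],$$
which is zero for $v\in\mathrm{dom}(\psi)$. For $\tau>0$, let
$$A_\tau(\psi):=\{v\in V:\Delta(v\mid\psi)\ge\tau\}.$$

In each *round*, a policy selects a set of elements based on its past observations and its random bits, and then observes their states. Given any history of a policy with observations $\psi$, the realization has law $p(\cdot\mid\psi)$. An *$r$-round policy* uses at most $r$ rounds in every run. The cost $c_{\rm avg}(\pi)$ is the expected number of elements that $\pi$ selects.

A policy is *covering* if it always ends with $R=0$. Let $c^*$ be the least cost of a covering policy, with no limit on rounds. A covering policy has *factor* $\alpha$ if its cost is at most $\alpha c^*$.

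### 3.2 Properties of utility functions

An *$(n,Q)$-instance* consists of a prior and a utility function with the following properties.

- **Monotonicity:** $R(\psi')\le R(\psi)$ whenever $\psi\subseteq\psi'$.
- **Adaptive submodularity:** $\Delta(v\mid\psi')\le\Delta(v\mid\psi)$ whenever $\psi\subseteq\psi'$.
- **Discrete covering:** $R(\emptyset)>0$, $R$ vanishes on full realizations, and $R$ takes no value in $(0,1)$.

The last property normalizes the usual gap parameter $\eta$ to $1$, so our $Q$ is the $Q/\eta$ of earlier works. We assume $n,Q\ge3$ throughout. Note that $c^*\ge1$, that all gains lie in $[0,Q]$, and that $A_\tau(\psi)$ can only shrink as $\psi$ grows.

### 3.3 Previous guarantees

The sequential greedy policy has factor $4(1+\ln Q)$ (Cui and Nagarajan, 2023). Under standard complexity assumptions, no efficient policy improves this order, even for set cover (Feige, 1998). The batch policy of Esfandiari et al. (2021) has factor $O(\log(nQ))$ and uses $O(\log n\cdot\log(nQ))$ rounds.

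Building on the threshold analysis of Esfandiari et al., Weitzman and Sabato (2024) truncate a policy when all remaining gains fall below a threshold. They divide the largest remaining gain by the smallest gain of a selected element, and let $\beta$ be the maximum of this ratio over the truncations. Their coverage bound for adaptive submodular functions is
$$c_{\rm avg}(\pi)\le(\beta c^*+1)\ln(nQ)+2 .$$
This bound does not directly handle batches. An element may have zero gain given the rest of its batch, which makes $\beta$ infinite.

## 4 Main results

Our first guarantee trades cost for rounds.

**Theorem 1.** *For every $\lambda\ge3$, every $(n,Q)$-instance has a covering policy with factor $O(\lambda\ln^4(nQ))$ that always uses at most*
$$2(\log_\lambda n+1)(\log_\lambda Q+1)$$
*rounds.*

This policy only evaluates the current residual and the current gains. The next guarantee reaches the order of the greedy factor. Its policy also uses expectations under the known prior to set its batch sizes.

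**Theorem 2.** *Let $n,Q\ge2^{16}$. Every $(n,Q)$-instance has a covering policy with factor $12\log_2Q$ that always uses*
$$O\!\left(\frac{\log n\cdot\log Q}{(\log\log\min\{n,Q\})^2}\right)$$
*rounds.*

The proof of Theorem 2 uses monotonicity only through the non-negativity of gains. It therefore also applies under the adaptive monotonicity assumption of Esfandiari et al. (2021).

The lower bound has the same form as Theorem 1.

**Theorem 3.** *Let $\alpha\ge1$ and $\lambda:=5\alpha\ln^7(nQ)$, and suppose that $\min\{n,Q\}\ge\lambda^3$. There is an $(n,Q)$-instance on which every covering policy with factor $\alpha$ uses at least*
$$2(\log_\lambda n-2)(\log_\lambda Q-2)$$
*rounds with probability at least $1/2$.*

Theorem 3 thus bounds the expected number of rounds as well. It also holds in the more permissive model of Agarwal et al. (2019) and Ghuge et al. (2021), in which a round fixes an ordering of the elements and may be stopped adaptively.

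Let $r^*(n,Q,\alpha)$ be the least $r$ such that every $(n,Q)$-instance has an $r$-round covering policy with factor $\alpha$.

**Corollary 4.** *As $n,Q\to\infty$, the following hold.*

*(a) If $\ln\alpha=\omega(\ln\ln(nQ))$ and $\ln\alpha=o(\ln\min\{n,Q\})$, then*
$$r^*(n,Q,\alpha)=(2+o(1))\frac{\ln n\cdot\ln Q}{\ln^2\alpha}.$$

*(b) If $\ln\ln Q=\Theta(\ln\ln n)$ and $12\log_2Q\le\alpha\le\min\{n,Q\}^{1/4}$, then*
$$r^*(n,Q,\alpha)=\Theta\!\left(\frac{\ln n\cdot\ln Q}{\ln^2\alpha}\right).$$

**Proof.** For (a), apply Theorem 3, and apply Theorem 1 with $\lambda=\alpha/(C\ln^4(nQ))$ for a large constant $C$. In both cases $\ln\lambda=(1+o(1))\ln\alpha$, and both $\log_\lambda n$ and $\log_\lambda Q$ tend to infinity.

For (b), the parameter of Theorem 3 satisfies $\ln\lambda=O(\ln\alpha)$, and eventually $\lambda^3\le\min\{n,Q\}$. This gives the lower bound. For the upper bound, use Theorem 2 if $\alpha\le\ln^9(nQ)$, and Theorem 1 with $\lambda=\sqrt\alpha$ otherwise. ∎

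In the range of (a), the best factor achievable with $r$ rounds is therefore
$$\exp\!\Big((1+o(1))\sqrt{2\ln n\cdot\ln Q/r}\Big).$$
For example, with $Q=n$ and $\lceil\ln n\rceil$ rounds it is $\exp((1+o(1))\sqrt{2\ln n})$. With independent states, logarithmically many rounds already give a logarithmic factor.

## 5 The Cumulative Gain Ratio

Fix a deterministic covering policy $\pi^*$ of cost $c^*$ that selects one element at a time. Let $P=P(\phi)$ be the set it selects, so that $\mathbb E|P|=c^*$. Part (a) of the next lemma is standard (Golovin and Krause, 2011; Fujii and Sakaue, 2019), and we include its proof for completeness.

**Lemma 5.** *For every partial realization $\psi$:*

*(a) $R(\psi)\le\mathbb E\big[\sum_{v\in P}\Delta(v\mid\psi)\mid\psi\big]$.*

*(b) If $\Delta(v\mid\psi)<1$ for all $v$, then $R(\psi)=0$.*

**Proof.** (a) Condition on $\psi$ and run $\pi^*$ from the start. Let $\psi^i$ be the union of $\psi$ and its first $i$ observations. If $\pi^*$ next selects $v$, the expected decrease of $R(\psi^i)$ is $\Delta(v\mid\psi^i)\le\Delta(v\mid\psi)$. Since gains and residuals are non-negative, a zero residual stays zero under extension. As $\pi^*$ is covering, the final residual is zero. Summing over the steps proves the claim.

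(b) Suppose that $R(\psi)>0$, and let $\psi'\supseteq\psi$ be maximal subject to $R(\psi')>0$. It is not a full realization, so there is some $v\notin\mathrm{dom}(\psi')$. By maximality, observing $v$ always makes the residual zero. Hence $\Delta(v\mid\psi)\ge\Delta(v\mid\psi')=R(\psi')\ge1$. ∎

Consider a policy that runs in finitely many *stages*, each made of one or more rounds, and that may stop between stages. Let $\psi_j$ denote its observations at the start of stage $j$. We say that stage $j$ has *rate* $\ell_j>0$ if, given any history at which it starts, its expected cost is at most $R(\psi_j)/\ell_j$.

In particular, a stage has rate $\ell_j$ if its expected gain is at least $\ell_j$ times its expected cost, since it cannot gain more than $R(\psi_j)$. The rate takes the place of the smallest selected gain in the maximal gain ratio.

**Definition 6 (cumulative gain ratio).** *The cumulative gain ratio of a staged policy with rates $(\ell_j)$ is the least $B$ such that, with probability one,*
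$$\max_{v\in V}\ \sum_{j\text{ executed}}\frac{\Delta(v\mid\psi_j)}{\ell_j}\le B .$$

**Theorem 7.** *A staged policy with cumulative gain ratio $B$ has cost at most $Bc^*$.*

**Proof.** Let $I_j$ indicate that stage $j$ is executed. It is determined by the history preceding that stage. By the definition of a rate and Lemma 5(a),
$$c_{\rm avg}(\pi)\le\sum_j\mathbb E\Big[I_j\frac{R(\psi_j)}{\ell_j}\Big]\le\mathbb E\Big[\sum_{v\in P}\sum_jI_j\frac{\Delta(v\mid\psi_j)}{\ell_j}\Big]\le B\,\mathbb E|P|.\qquad\blacksquare$$

To keep $B$ small, a policy must reduce the gains of elements that it does not select. Random sampling does this.

**Lemma 8.** *Fix $\psi$, a threshold $\tau>0$ and a distribution $\nu$ on $V$. Draw $v_1,v_2,\dots$ independently from $\nu$. Let $\psi^i$ extend $\psi$ by the states of $v_1,\dots,v_i$, and let $X_i:=\nu(A_\tau(\psi^i))$. Then $X_i$ is non-increasing and, conditioned on $\psi$, for every integer $b\ge0$,*
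$$\tau\sum_{i<b}\mathbb E X_i\le\mathbb E[R(\psi)-R(\psi^b)],\qquad \mathbb EX_b\le\frac{R(\psi)}{\tau(b+1)} .$$

**Proof.** The sequence is non-increasing by adaptive submodularity. Given the first $i$ draws and their states, the next draw decreases the residual by $\sum_v\nu(v)\Delta(v\mid\psi^i)\ge\tau X_i$ in expectation. Summing gives the first inequality. The second follows by applying the first to $b+1$ draws and using $X_b\le X_i$ for $i\le b$. ∎

The draws do not depend on the observed states, so they can all be selected in one round.

We next define a *sweep* with parameters $(\tau,\mu,w,k)$, where $\mu>1$ and $w$ assigns positive weights to $V$. It repeats the following round $k$ times, stopping early if $A_\tau(\psi)$ becomes empty.

1. Let $\nu$ be proportional to $w$ on the current set $A_\tau(\psi)$, and zero elsewhere.
2. Let $b$ be the least integer with $\mathbb E[X_b\mid\psi]\le1/\mu$. It exists by Lemma 8.
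3. Select $b$ independent draws from $\nu$.

**Lemma 9.** *A sweep has rate $\tau/\mu$. Given any starting history, its final observations $\psi'$ satisfy $\mathbb E\,w(A_\tau(\psi'))\le\mu^{-k}w(V)$.*

**Proof.** In each round, $\mathbb EX_i>1/\mu$ for all $i<b$. By Lemma 8, the round gains at least $b\tau/\mu$ in expectation, and it costs at most $b$. Summing over the rounds gives the rate. Each round also multiplies $w(A_\tau)$ by $X_b$, whose conditional expectation is at most $1/\mu$. ∎

## 6 Two batch policies

Both policies may *abort*, which means selecting all remaining elements in one last round and stopping. Aborting achieves coverage at a cost of at most $n$, and it will occur with probability $O(1/n)$.

### 6.1 Working on several thresholds at once

The policy for Theorem 1 starts working on each threshold well before that threshold must be cleared. Set
$$m:=\lceil2\log_\lambda n\rceil,\quad K:=\lambda^{1/(m+1)},\quad T:=\lceil\log_KQ\rceil,\quad s:=\lceil\log_2(nmT)\rceil,$$
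and let $\theta_j:=QK^{-j}$ for every integer $j$. The rounds are indexed by $t=2-m,\dots,T$. Round $t$, starting from observations $\psi$, proceeds as follows.

1. Let $b:=\lfloor2R(\psi)/\theta_{t+m}\rfloor$.
2. For each $j\in\{1,\dots,T\}$ with $t\le j<t+m$ and $A_{\theta_j}(\psi)\neq\emptyset$, draw $sb$ independent uniform elements of $A_{\theta_j}(\psi)$. Select all the drawn elements as one batch.
3. If $t\ge1$ and some element still has gain at least $\theta_t$, abort.

With high probability, the $m$ rounds that work on threshold $j$ shrink $A_{\theta_j}$ by factors $K,K^2,\dots,K^m$. Their product is $\lambda^{m/2}$, which explains the constant $2$ in Theorem 1.

### 6.2 Leaving thresholds unfinished

The policy for Theorem 2 spends too few rounds on each threshold to be sure of clearing it. Instead, it increases the weights of the elements it leaves behind, so that they are rarely left behind again. An occasional longer sweep, at a higher threshold, limits how large their gains can be.

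Set $h:=\lfloor\frac14\log_2\log_2\min\{n,Q\}\rfloor\ge1$ and $\Lambda:=2^h$. Let $L$ be the least multiple of $h$ with $L\ge\log_2Q+h$, and define
$$\tau_j:=Q2^{-j},\qquad k:=\Big\lceil\frac{\Lambda^2(L+2\log_2n)}{L}\Big\rceil,\qquad k':=\lceil\log_\Lambda(n^2L)\rceil .$$
Initially $w(v)=1$ for all $v$. For $j=1,\dots,L$:

1. Run the *fine sweep* $(\tau_j,2,w,k)$. Multiply by $2^k$ the weight of every element whose gain is still at least $\tau_j$. If now $w(V)>n^22^L$, abort.
2. If $h$ divides $j$, run the *coarse sweep* $(\Lambda\tau_j,\Lambda,\mathbf 1,k')$, where $\mathbf 1$ denotes unit weights. If some gain is still at least $\Lambda\tau_j$ after this sweep, abort.

An individual term in Definition 6 can be of order $\Lambda^2$ for this policy. For each fixed element, however, the average of the terms is constant.

## 7 A matching lower bound

We now prove Theorem 3. The instance has $T$ steps that must be completed in order. At each step, one known element is certain to complete it, while every element is unlikely to complete the following step. The useful elements change from step to step, but their chances of success rise no faster than the value of a step falls. This keeps the utility adaptive submodular.

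**Parameters.** Set
$$m:=\lfloor2\log_\lambda n\rfloor-3,\quad K:=\lambda^{1/m},\quad T:=\lfloor m(\log_\lambda Q-1)\rfloor,\quad M:=\lceil4\alpha T\rceil,\quad\varepsilon:=\frac{m+1}{\lambda}.$$
Then $m\ge3$ and
$$T\ge m(\log_\lambda Q-2)\ge2(\log_\lambda n-2)(\log_\lambda Q-2).\tag{1}$$
Writing $z:=\ln(nQ)$, we have $m+1\le2z$, $T\le2\ln n\ln Q\le z^2/2$ and $M\le5\alpha T$. Therefore $4MT^2(m+1)\le5\alpha z^7=\lambda$, that is,
$$MT^2\varepsilon\le1/4 .\tag{2}$$

**Success probabilities.** Let $N_m:=1$, let $N_{i-1}:=\lceil K^iN_i\rceil$ for $i=m,\dots,2$, and let $N_0:=n$. Backward induction gives $N_i\le(m-i+1)K^{(i+1)+\dots+m}$ for $i\ge1$. Hence
$$KN_1\le m\lambda^{(m+1)/2}\le mn/\lambda\le n,$$
and so $N_i/N_{i-1}\le K^{-i}$ for all $1\le i\le m$.

Define a Markov chain $U_1,\dots,U_{T+1}$. Each $U_t=(U_{t,0},\dots,U_{t,m})$ is a tuple of subsets of $V$ with $|U_{t,i}|=N_i$, so that $U_{t,0}=V$. Fix $U_1$ arbitrarily. For $i\ge1$, let $U_{t+1,i}$ be a uniformly random subset of $U_{t,i-1}$ of size $N_i$. Define
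$$\rho_t(v):=\max\{K^{i-m}:v\in U_{t,i}\}.$$
These values have three properties.

- **(P1)** Some $v$ has $\rho_t(v)=1$, namely the element of $U_{t,m}$.
- **(P2)** $\rho_{t+1}(v)\le K\rho_t(v)$. This holds because $U_{t+1,i}\subseteq U_{t,i-1}$ and $\rho_t(v)\ge K^{-m}$.
- **(P3)** $\mathbb E[\rho_{t+1}(v)\mid U_1,\dots,U_t]\le\sum_{i=0}^mK^{i-m}K^{-i}=\varepsilon$.

Given the chain, form sets $H_1,\dots,H_T$ by putting each $v$ in $H_t$ with probability $\rho_t(v)$, independently over all pairs $(t,v)$. The *progress* $t(S)$ of a set $S\subseteq V$ is the largest $t\in\{0,\dots,T\}$ such that $S$ meets each of $H_1,\dots,H_t$.

**States.** The states should reveal the current step and conceal the later ones. We achieve this with one-time pads.

Let $\mathcal U$ be the state space of the chain, and let $\Gamma_{T+1}$ be the trivial group. For $t=T,\dots,1$, let $\Gamma_t$ be a cyclic group whose elements are identified with $\{\bot\}\cup(\mathcal U\times\Gamma_{t+1}^V)$. Set $\sigma_1:=0\in\Gamma_1^V$. For $t\ge2$, draw the key $\sigma_t$ uniformly from $\Gamma_t^V$, independently of everything else. Define
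$$x_t(v):=\begin{cases}(U_{t+1},\sigma_{t+1})&v\in H_t,\\ \bot&v\notin H_t,\end{cases}\qquad\phi(v):=\big(x_t(v)+\sigma_t(v)\big)_{t=1}^T .$$
The prior is the law of $\phi$.

**Lemma 10.** *A partial realization $\psi$ with domain $S$ determines $t=t(S)$ and $U_1,\dots,U_{t+1}$. If $t<T$, then conditioned on $\psi$:*

*(a) The law of $(H_u)_{u\ge t+2}$ depends only on $t$ and $U_{t+1}$. Moreover, $\mathbb P[v\in H_u\mid\psi]\le\varepsilon$ for all $v\in V$ and $u\ge t+2$.*

*(b) Each $v\notin S$ lies in $H_{t+1}$ with probability $\rho_{t+1}(v)$, independently of $(H_u)_{u\ge t+2}$.*

**Utility.** Let $\kappa:=K(1+1/T)$. Give step $u$ the value $d_u:=\kappa^{T-u}$, and let $G_t:=\sum_{u=t+1}^Td_u$. For $\psi$ with domain $S$, set
$$R(\psi):=\max\{M-|S|,0\}\cdot G_{t(S)},\qquad f(\psi):=Q-R(\psi).$$
Coverage thus requires either completing all the steps or selecting $M$ elements.

**Lemma 11.** *This prior and this utility form an $(n,Q)$-instance.*

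Both lemmas are proved in Appendix B.

**Proof of Theorem 3.** At progress $t<T$, a sequential policy knows $U_{t+1}$. By (P1), it can select an element that surely lies in $H_{t+1}$. Hence $c^*\le T$.

Let $\pi$ be a covering policy with factor $\alpha$. By Markov's inequality, it selects $M$ or more elements with probability at most $\alpha T/M\le1/4$.

Say that a round *jumps* if it increases the progress by at least two and ends with fewer than $M$ elements selected in total. Condition on the history and on the batch of a round that starts at progress $t\le T-2$. A jump requires a fixed set of fewer than $M$ elements to meet $H_{t+2}$. By Lemma 10(a), this has probability at most $M\varepsilon$. The same bound holds if the round is an ordering that can be stopped adaptively: take the fixed set to be the earlier selections together with the longest prefix that keeps the total below $M$.

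By (2), the probability of a jump in the first $T-1$ rounds is at most $TM\varepsilon\le1/4$. So with probability at least $1/2$, the policy selects fewer than $M$ elements and does not jump in these rounds. On this event it must reach progress $T$, which takes at least $T$ rounds. Eq. (1) completes the proof. ∎

This instance uses a very large set of states. Appendix C gives a more elementary instance with at most $n$ states, at the price of a factor $2$ in the bound.

## 8 Conclusion

We determined the trade-off between rounds and cost in adaptive submodular coverage with unit costs. General priors require a product of two logarithms, and the best factor with $r$ rounds has an exponent that decays as $1/\sqrt r$, compared with $1/r$ for independent states. The upper bounds show that comparing remaining gains with collected gains remains useful for batch policies, once the comparison is accumulated element by element.

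The leading constant for polylogarithmic factors remains open. When $\log n$ and $\log Q$ are not polynomially related, the $\log\log$ terms in Theorems 2 and 3 also differ.

## Appendix A. Proving the upper bounds

**Proof of Theorem 1.** Consider the policy of Section 6.1.

*Coverage and rounds.* If the policy does not abort, all gains end below $\theta_T\le1$. It is therefore covering by Lemma 5(b). Including a possible abort, the number of rounds is at most
$$T+m\le(m+1)(\log_\lambda Q+1)\le2(\log_\lambda n+1)(\log_\lambda Q+1).$$

*Aborting.* Fix a round $t$ that starts from $\psi$, and a threshold $j$ for which it draws elements. Let $\xi:=K^{-(t+m-j)}$, so that $\xi\theta_j=\theta_{t+m}$. Apply Lemma 8 to the draws for threshold $j$ alone, with $\tau=\theta_j$ and $\nu$ uniform on $A_{\theta_j}(\psi)$. By Markov's inequality,
$$\mathbb P[X_b\ge\xi]\le\frac{R(\psi)}{\theta_{t+m}(b+1)}\le\frac12 .$$
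The residual never increases. Thus the same bound holds at the end of each further block of $b$ draws from $\nu$, conditioned on the earlier blocks. Since $X_i$ is non-increasing, $\mathbb P[X_{sb}\ge\xi]\le2^{-s}$. The other observations of the round can only shrink $A_{\theta_j}$ further. So, except with probability $2^{-s}$, the round multiplies $|A_{\theta_j}|$ by less than $\xi$.

There are $mT$ pairs $(t,j)$, so with probability at least $1-mT2^{-s}\ge1-1/n$ none of them fails. On this event, after round $j$ we have
$$|A_{\theta_j}|<nK^{-(1+2+\dots+m)}=n\lambda^{-m/2}\le1,$$
so the set is empty and the policy does not abort. Aborting therefore adds at most $1\le c^*$ to the expected cost.

*Cost.* Treat each round as a stage. Round $t$ selects at most $msb\le2msR(\psi)/\theta_{t+m}$ elements, so it has rate $\theta_{t+m}/(2ms)$.

At the start of round $t$, all gains are at most $\theta_{t-1}$. For $t\le1$ this holds because $\theta_{t-1}\ge Q$, and for $t\ge2$ it holds because the policy has not aborted. Every term in Definition 6 is thus at most $2msK^{m+1}=2ms\lambda$. By Theorem 7, the factor is at most
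$$2ms\lambda(T+m-1)+1 .$$
This is $O(\lambda\ln^4(nQ))$, since $m,s=O(\ln(nQ))$ and $T=O(\ln^2(nQ))$. ∎

**Proof of Theorem 2.** If $\log_2Q\ge n$, selecting all the elements in one round suffices. Otherwise, use the policy of Section 6.2.

*Coverage.* If the policy does not abort, the coarse sweep at $j=L$ leaves all gains below $\Lambda\tau_L\le1$. The policy is therefore covering by Lemma 5(b).

*Aborting.* Let $W_j$ be the total weight after iteration $j$, with the weights frozen after an abort. By Lemma 9, the elements that survive fine sweep $j$ have conditional expected weight at most $2^{-k}W_{j-1}$ before the update. Hence $\mathbb EW_j\le2\,\mathbb EW_{j-1}$, and so $\mathbb EW_L\le n2^L$. By Markov's inequality, the weight test fails at some point with probability at most $1/n$.

By Lemma 9 again, each coarse sweep causes an abort with probability at most $n\Lambda^{-k'}\le1/(nL)$. Altogether, aborting adds at most $2\le2c^*$ to the expected cost.

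*Cost.* Treat each sweep as a stage. By Lemma 9, fine sweep $j$ has rate $\tau_j/2$ and coarse sweep $j$ has rate $\tau_j$. Fix a run and an element $v$. Let $J$ be the last iteration whose weight test was passed, or $0$ if there is none. For $1\le j\le J$, let $g_j$ be the gain of $v$ just after fine sweep $j$.

Fine sweep $1$ contributes at most $Q/(\tau_1/2)=4$ to the sum in Definition 6. Every other executed sweep is coarse sweep $j$ or fine sweep $j+1$ for some $1\le j\le J$, and at its start the gain of $v$ is at most $g_j$. The sum is therefore at most
$$4+5\sum_{j=1}^J\frac{g_j}{\tau_j}.\tag{3}$$

Let $j_0\ge0$ be the largest multiple of $h$ that is smaller than $j$. Then $g_j\le\Lambda\tau_{j_0}\le\Lambda^2\tau_j$. The first inequality follows from the test after coarse sweep $j_0$, or from $g_j\le Q$ if $j_0=0$.

Moreover, whenever $g_j\ge\tau_j$, the weight of $v$ is multiplied by $2^k$. After iteration $J$ this weight is at most $n^22^L$. The number of indices $j\le J$ with $g_j\ge\tau_j$ is thus at most
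$$\frac{L+2\log_2n}{k}\le\frac{L}{\Lambda^2}.$$
It follows that $\sum_{j\le J}g_j/\tau_j\le L+\Lambda^2\cdot L/\Lambda^2=2L$. By (3), the cumulative gain ratio is at most $10L+4$. By Theorem 7, the factor, including aborts, is at most
$$10L+6\le10\log_2Q+5\log_2\log_2Q+6\le12\log_2Q,$$
where we used $L\le\log_2Q+2h$ and $\log_2Q\ge16$.

*Rounds.* Let $y:=\log_2\min\{n,Q\}$. Then $\Lambda^2\le\sqrt y$ and $L\le2\log_2Q\le2n$. The fine sweeps use
$$Lk\le\Lambda^2(L+2\log_2n)+L=O\big(\sqrt y\,(\log n+\log Q)\big)=O\big(\log n\log Q/\sqrt y\big)$$
rounds. The coarse sweeps use $(L/h)k'=O(\log n\log Q/h^2)$ rounds, and an abort uses one more. Since $h=\Theta(\log y)$, the theorem follows. ∎

## Appendix B. Proofs for Section 7

**Proof of Lemma 10.** The key $\sigma_1$ is known, so $\psi$ determines $x_1$ on $S$, and hence $S\cap H_1$. If this set is non-empty, then $\psi$ also determines $U_2$ and $\sigma_2$. Continuing in this way, $\psi$ determines $t=t(S)$, together with $U_u$ and $\sigma_u$ for all $u\le t+1$.

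Suppose that $t<T$. Then $\psi$ also determines $S\cap H_u$ for all $u\le t+1$, and the last of these sets is empty. Let $E$ be the event that $U_u$, $\sigma_u$ and $S\cap H_u$ take the decoded values for all $u\le t+1$. This event fixes the first $t+1$ coordinates of the states in $S$. Therefore $\{\psi\subseteq\phi\}=E\cap E'$, where $E'$ prescribes coordinates $t+2,\dots,T$ of the states in $S$.

Condition on the whole chain, on all the sets $H_u$, and on $\sigma_1,\dots,\sigma_{t+1}$. Expose $\sigma_T,\sigma_{T-1},\dots,\sigma_{t+2}$ in this order. When $\sigma_u$ is exposed, $x_u$ is already determined, so $x_u+\sigma_u$ is uniform. The conditional probability of $E'$ is thus a constant. Consequently, conditioning on $E'$ in addition to $E$ does not change the joint law of the chain and the sets $H_u$.

The keys are independent of the chain and of the sets $H_u$. Hence their joint law given $\psi$ is their law given $U_1,\dots,U_{t+1}$ and $(S\cap H_u)_{u\le t+1}$. Given the chain, the events $v\in H_u$ are independent, with probabilities that depend only on $U_u$. Together with the Markov property, this gives (b) and the first claim of (a). The second claim of (a) follows from (P3). ∎

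**Proof of Lemma 11.** By Lemma 10, $R$ is a function of $\psi$. Both of its factors are non-negative and non-increasing under extension, so monotonicity holds. Each factor is either zero or at least $1$. Also $R(\emptyset)>0$, and $t(V)=T$ by (P1). Finally, $K^T\le Q/\lambda$, and (2) gives $eMT\le\lambda$. Hence
$$R(\emptyset)\le MT\kappa^T\le eMTK^T\le Q .$$
It remains to prove adaptive submodularity.

*A formula for the gain.* Let $\psi$ have domain $S$, progress $t$ and positive residual, and let $v\notin S$. For $A\subseteq V$, let $Z_t(A)$ be the sum of $d_u$ over those $u\ge t+2$ for which $A$ meets all of $H_{t+2},\dots,H_u$. Selecting $v$ decreases $G$ by $d_{t+1}+Z_t(S\cup\{v\})$ if $v\in H_{t+1}$, and leaves it unchanged otherwise. By Lemma 10(b),
$$\Delta(v\mid\psi)=G_t+(M-|S|-1)\,\rho_{t+1}(v)\,D,\qquad D:=d_{t+1}+\mathbb E[Z_t(S\cup\{v\})\mid\psi].\tag{4}$$

We have $0\le Z_t\le Td_{t+1}$, and $Z_t(A)=0$ unless $A$ meets $H_{t+2}$. Since $|S\cup\{v\}|\le M$, Lemma 10(a) and (2) give
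$$d_{t+1}\le D\le(1+TM\varepsilon)\,d_{t+1}\le(1+1/T)\,d_{t+1}.\tag{5}$$

Now let $\psi'\supseteq\psi$ have domain $S'$ and progress $t'$. If $R(\psi')=0$ or $v\in S'$, then $\Delta(v\mid\psi')=0$ and there is nothing to prove. Otherwise, (4) and (5) apply to $\psi'$ as well, with a value $D'$ in place of $D$.

*Case $t'>t$.* By (P2) and (5),
$$\rho_{t'+1}(v)D'\le K^{t'-t}\rho_{t+1}(v)\cdot(1+1/T)\,\kappa^{-(t'-t)}d_{t+1}\le\rho_{t+1}(v)\,d_{t+1}\le\rho_{t+1}(v)D .$$
Since also $G_{t'}\le G_t$ and $|S'|\ge|S|$, Eq. (4) gives $\Delta(v\mid\psi')\le\Delta(v\mid\psi)$.

*Case $t'=t$.* Let $a:=|S'\setminus S|$. By Lemma 10(a), the sets $(H_u)_{u\ge t+2}$ have the same law given $\psi$ as given $\psi'$. The values $Z_t(S'\cup\{v\})$ and $Z_t(S\cup\{v\})$ differ only if $S'\setminus S$ meets one of these sets, which has probability at most $aT\varepsilon$. Hence $0\le D'-D\le aT^2\varepsilon\,d_{t+1}$. By (4), (5) and (2),
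$$\frac{\Delta(v\mid\psi')-\Delta(v\mid\psi)}{\rho_{t+1}(v)}=(M-|S'|-1)(D'-D)-aD\le a\,d_{t+1}(MT^2\varepsilon-1)\le0 .\qquad\blacksquare$$

## Appendix C. A lower bound with few states

The following construction combines sets of geometrically decreasing size, as in the maximization lower bound of Esfandiari et al. (2021), with layers of geometrically decreasing value, as in Agarwal et al. (2019).

**Theorem 12.** *Under the assumptions of Theorem 3, its conclusion holds with the bound $(\log_\lambda n-2)(\log_\lambda Q-1)$ on an instance that has at most $n$ states and an integer-valued residual, and in which $S\mapsto f(\phi|_S)$ is submodular for every $\phi$.*

**Proof.** Set
$$D:=\lfloor\lambda\rfloor,\quad k:=\lfloor\log_\lambda n\rfloor-1,\quad L:=\lfloor\log_\lambda Q\rfloor,\quad T:=kL,\quad M:=\lceil4\alpha T\rceil .$$
Since $T\le\ln^2(nQ)/4$, we have $D\ge4MT\ge Mk$.

*The instance.* For each layer $j\in[L]$ and index $c\in[D]$, draw an independent uniform string $z^{j,c}\in[D]^k$. There is an element $(j,c,x)$ for every $x\in[D]^{k-1}$. Its state is the prefix of $z^{j,c}$ that is one symbol longer than the longest common prefix of $x$ and $z^{j,c}$. This gives $LD^k\le n$ elements and at most $2D^k\le n$ states. Pad the ground set to size $n$ with elements of constant state. Conditioning on $\psi$ fixes a prefix of each string, and leaves the other symbols independent and uniform.

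Define a path by $c_1:=1$ and $c_{j+1}:=z_k^{j,c_j}$. The *current string* is the first $z^{j,c_j}$ that $\psi$ does not fully reveal. If $i$ of its symbols are known, the progress is $(j-1)k+i$, and we set $G(\psi):=D^{L-j}(k-i)$. If the whole path is known, the progress is $T$ and $G(\psi):=0$. Let
$$R(\psi):=\max\{M-|\mathrm{dom}(\psi)|,0\}\cdot G(\psi).$$
Write $u:=D^{L-j}$. In layer $j$ we have $G\ge u$, and in all later layers $G\le ku/D\le u/M$. So $R$ is monotone. It is also integer-valued, vanishes on full realizations, and is at most $MkD^{L-1}\le Q$.

*Submodularity.* Let $\psi\subsetneq\psi'$ have sizes $s<s'$. We may assume that $R(\psi')>0$ and $v\notin\mathrm{dom}(\psi')$. Let $j$ be the current layer of $\psi$. Then
$$\Delta(v\mid\psi)=G(\psi)+(M-s-1)\,\delta,$$
where $\delta\ge0$ is the expected decrease in $G$ from selecting $v$. The same formula holds for $\psi'$, with a value $\delta'$. There are three cases.

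- The layer of $\psi'$ is later than $j$. Then $\Delta(v\mid\psi')\le R(\psi')\le u\le G(\psi)\le\Delta(v\mid\psi)$.
- The layer of $\psi'$ is $j$, and $v$ reveals no new symbol of the current string at $\psi'$. Then $\Delta(v\mid\psi')=G(\psi')\le G(\psi)\le\Delta(v\mid\psi)$.
- Otherwise, $v=(j,c_j,x)$, where $x$ extends the prefix known at $\psi'$. Let $e$ and $e'$ be the expected numbers of new symbols that $v$ reveals at $\psi$ and at $\psi'$. With $i$ known symbols this number is $\sum_{l=0}^{k-1-i}D^{-l}$, so $e\ge e'\ge1$. Moreover, $\delta\ge ue-u/M$ and $\delta'\le ue'\le ue$. Hence
$$\Delta(v\mid\psi)-\Delta(v\mid\psi')\ge(M-s-1)(ue-u/M)-(M-s-2)ue\ge ue-u\ge0 .$$

This proves adaptive submodularity. For a fixed $\phi$, the same argument applies with actual decreases and actual numbers of new symbols. Thus $S\mapsto f(\phi|_S)$ is submodular.

*Rounds.* A sequential policy can reveal a new symbol of the current string with every selection, so $c^*\le T$.

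Define jumps as in the proof of Theorem 3, and consider a round that starts with $i$ known symbols of the current string. If $i<k-1$, a jump requires the next symbol to equal $x_{i+1}$ for some selected element $(j,c,x)$. If $i=k-1$, it requires the next symbol to equal the index $c$ of some selected element. That symbol is uniform on $[D]$, so a jump has probability at most $M/D\le1/(4T)$.

As in the proof of Theorem 3, with probability at least $1/2$ a policy with factor $\alpha$ selects fewer than $M$ elements and does not jump in its first $T-1$ rounds. It then uses at least $T\ge(\log_\lambda n-2)(\log_\lambda Q-1)$ rounds. ∎
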